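# Multi-level Trust When the Noise Is Calibrated to a Secret Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-level trust data mining, an owner hands out several noisy copies of a table, and a coalition of miners should learn no more than its most trusted member. Li, Chen, Li and Zhang achieve this with Gaussian noise proportional to the data covariance, assuming that the adversary already knows that covariance. We ask what happens when the covariance is computed from the table and is itself secret.

We require every copy to keep exactly its Gaussian law. We measure the gain from collusion by the number of pure noise tuples that the most trusted member needs in order to simulate the other copies exactly. For $M\ge2$ levels and tables of $n$ tuples with nonsingular covariance, the scheme of Li et al. has gain $n(M-1)$. We prove that the optimal gain is $0$ if the mean of the table is public, and $M-1$ if it is secret. If the noise is calibrated to uncentered second moments, the optimal gain is $0$ for one attribute and $1$ for two or more. The public-mean scheme obtains each copy by multiplying the previous one by a random matrix, which is independent of the data and solves an explicit linear stochastic differential equation.

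## 1 Introduction

A standard way to perturb a table $X$ is to add to each tuple Gaussian noise with covariance $\sigma^2K_X$, where $K_X$ is the covariance of the data [2], [3]. Li et al. [1] release such copies at several trust levels. Their *corner-wave* scheme obtains each copy from the previous one by adding fresh noise of the same shape. For an adversary who knows $K_X$, this defeats *diversity attacks*, in which several copies are combined to learn more than the best of them reveals.

An owner, however, typically obtains $K_X$ by computing it from the confidential table. The following scenario shows the consequence.

- An agency gives heavily perturbed copies to many outside miners. They subtract their copies from one another and obtain pure noise, with covariance a known multiple of $K_X$.
- With enough copies they estimate $K_X$ to any accuracy, however little each is trusted. If they know the mean and all tuples but two, this reveals the remaining pair.

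This does not contradict the theorems of [1], which treat $K_X$ as known. An adversary who does not know $K_X$, like the partially informed adversary in the experiments of [1], is weaker in absolute terms but has something to gain from collusion.

We therefore ask: *can the same Gaussian copies be correlated so that collusion is useless even when $K_X$ is secret?* A positive answer requires turning a copy into a noisier one without knowing the covariance of the noise to be added. We show that this can be done exactly when the mean is public.

### 1.1 Contributions

We define the *gain* of a scheme in Section 3.3. Gain zero means that collusion helps no attack, linear or not, under any prior on the table.

- We show that the corner-wave scheme has gain $n(M-1)$, and that no scheme in the design space of [1] does better (Theorem 1).
- We construct a random matrix that raises the noise level of a copy exactly, given one pure noise tuple, and returns another such tuple (Theorem 2).
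- For a public mean, we obtain gain zero for any number of attributes and levels. Copies can be issued on demand at all levels above a fixed floor (Theorem 3).
- We determine the optimal gain for a secret mean (Theorem 4) and for uncentered calibration (Theorem 5).

**Table 1.** Gain for $M\ge2$ levels, $n$ tuples, $N$ attributes and nonsingular $K_X$.

| Setting | Corner-wave | Optimal |
|---|---|---|
| Public mean | $n(M-1)$ | $0$ |
| Secret mean | $n(M-1)$ | $M-1$ |
| Uncentered, $N=1$ | $n(M-1)$ | $0$ |
| Uncentered, $N\ge2$ | $n(M-1)$ | $1$ |

### 1.2 Related Work

Collusion-resistant release was developed for Gaussian noise in [1] and for uniform perturbation in [4]. It reappeared in differential privacy as gradual release [5], lossless multiple release [6] and multi-tier release [7]. Gain zero is the simulation property required in [6]. The additive-noise results of these papers use a noise law that is known and does not depend on the secret. Here the noise law is part of the secret.

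Whether one copy can be converted into another is a question about Blackwell's comparison of experiments [8]. The closest result is that of Hansen and Torgersen [9] on linear normal experiments with unknown variance. For one attribute, it implies that raising the noise level takes $n$ extra noise samples, or $n-1$ if the mean of the table is known. Dharamshi et al. [10] prove a related obstruction to splitting a Gaussian vector with unknown covariance. In both papers the covariance is a free parameter. Ours is a function of the table, and we show that this link reduces $n$ to $1$ and $n-1$ to $0$.

Several of our tools have precedents. Counting degrees of freedom is in the spirit of [9], and averaging over a location parameter goes back to Boll [11]. Stopping Brownian motion at square-root boundaries was studied by Breiman [12] and Shepp [13]. Non-Gaussian martingales with Gaussian marginals appear in [14], [15]. Multiplying a table by a matrix is known as matrix masking [16]. We know of no earlier version of the identity in Theorem 2.

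### 1.3 Paper Layout

Section 2 collects background and Section 3 defines the problem. Section 4 examines two natural attempts and the smallest case of the solution. Section 5 states the general results, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

Tuples are row vectors, and $|\cdot|$ denotes the Euclidean or Frobenius norm.

### 2.1 Additive Perturbation

Let $X\in\mathbb R^{n\times N}$. A *copy at level* $\sigma^2>0$ is $Y=X+Z$, where the rows of $Z$ are independent $\mathcal N(0,\sigma^2K_X)$.

Fix levels $\sigma_1^2<\dots<\sigma_M^2$. In the design space of [1], different tuples receive independent noise, and the $M$ noise vectors of one tuple are jointly Gaussian with covariance $\Sigma\otimes K_X$. Here $\Sigma$ is a fixed matrix with $\Sigma_{ii}=\sigma_i^2$. We call these *Kronecker schemes*. The corner-wave scheme is the choice $\Sigma_{ij}=\min(\sigma_i^2,\sigma_j^2)$.

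### 2.2 Markov Kernels

A Markov kernel $\kappa$ is a randomized map. We write $P\kappa$ for the law of its output when its input has law $P$. The next lemma says that a kernel cannot create extra Gaussian coordinates of unknown scale.

**Lemma 1.** *Let $P$ and $Q$ be Gaussian laws on $\mathbb R^a$ and $\mathbb R^b$ with nonsingular covariances. Let $P^\lambda,Q^\lambda$ be their images under multiplication by $\lambda$. Suppose kernels $\kappa_1,\kappa_2,\dots$ satisfy $P^\lambda\kappa_L\to Q^\lambda$ weakly as $L\to\infty$, for every $\lambda\ge1$. Then $b\le a$.*

*Proof.* See Appendix A.

## 3 Problem Formulation

### 3.1 Problem Settings

Let $\mu$ be the average of the rows of $X$. We consider three settings.

1. **Public mean.** $K_X=\frac1n(X-\mathbf1\mu)^\top(X-\mathbf1\mu)$, and $\mu$ is fixed and known. We subtract it and assume $\mu=0$.
2. **Secret mean.** $K_X$ is as above, and $\mu$ is arbitrary and unknown.
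3. **Uncentered.** $K_X=\frac1nX^\top X$, and $\mu$ is arbitrary and unknown.

In each setting, the *admissible* tables are all those for which $K_X$ is nonsingular. We assume that such tables exist.

An orthogonal change of the row basis preserves the noise law. In the first two settings, put $m=n-1$ and multiply by a fixed orthogonal matrix whose last row is $\mathbf1^\top/\sqrt n$. The table becomes a matrix $U\in\mathbb R^{m\times N}$ followed by the row $\theta=\sqrt n\,\mu$. In the uncentered setting, put $m=n$ and $U=X$. In every case $U$ ranges over all matrices of rank $N$, and $nK_X=U^\top U$.

From now on we describe levels by $s=\sigma^2/n$. A copy consists of a *body* $V$ and, in the first two settings, a *mean row* $y$:

$$V=U+\sqrt s\,GU,\qquad y=\theta+\sqrt s\,gU. \tag{1}$$

Here $G\in\mathbb R^{m\times m}$ and $g\in\mathbb R^{1\times m}$ have independent standard Gaussian entries. We write $P_{s,U}$ for the law of $V$. We write $\gamma_U=\mathcal N(0,U^\top U)$ for the law of $gU$, and call a row with this law a *noise sample*.

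### 3.2 Threat Model

A coalition is a nonempty set $C\subseteq\{1,\dots,M\}$. It knows the scheme and the levels, and observes $(Y_i)_{i\in C}$. We do not restrict its prior or its estimator.

### 3.3 Privacy Goal and Design Space

A *scheme* is any kernel from admissible tables to sequences $(Y_1,\dots,Y_M)$ such that each $Y_i$ has exactly the law of a copy at level $s_i$. All schemes therefore give the same utility to an individual miner.

**Definition.** A scheme has *gain at most* $r$ if every coalition $C$ has a simulator with the following properties.

- It is a kernel that does not depend on the table.
- It receives $Y_{\min C}$ and $r$ fresh independent noise samples.
- For every admissible table, $Y_{\min C}$ together with the simulator's output has the law of $(Y_i)_{i\in C}$.

The *gain* is the least such integer $r\ge0$, or $\infty$ if there is none.

At gain zero, the most trusted member can reproduce any attack of the coalition with the same distribution of outcomes. This is the privacy goal of [1], extended to all estimators and priors.

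## 4 Case Study

### 4.1 Two False Starts

**Corner-wave noise.** The matrices $(Y_{i+1}-Y_i)/\sqrt{s_{i+1}-s_i}$ contain $n(M-1)$ independent noise samples. Their empirical second moment converges to $nK_X$ as $M\to\infty$, whatever the levels.

Suppose the adversary knows the mean and all tuples except $x$ and $x'$. Then $x+x'$ is known, and $K_X$ determines $(x-x')^\top(x-x')$. Hence it determines the unordered pair $\{x,x'\}$.

**Example.** Consider the tables $\lambda X$, where $X$ has mean zero and $\lambda$ is unknown. At $\lambda=1$, the first copy carries Fisher information $nN(\sigma_1^{-2}+2)$ about $\lambda$, and each difference adds $2nN$. With $\sigma_1^2=0.25$ and $M=30$, collusion raises the information from $6nN$ to $64nN$. $\square$

Changing the correlation matrix does not help.

**Theorem 1.** *In each of the three settings, the corner-wave scheme has gain $n(M-1)$. Every other Kronecker scheme has infinite gain.*

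*Proof.* See Appendix B.

**Re-estimated covariance.** One could instead add noise proportional to the empirical covariance of the previous copy. Collusion is then useless, but the later copies have the wrong law. Their moment generating functions are infinite at large arguments, so they are not Gaussian.

### 4.2 Proposed Solution

When the mean is public, (1) shows that every copy contains one noise sample, $w=y/\sqrt s$, independent of its body. We use $w$ to add an infinitesimal amount of noise to the body, and at the same time use the body to refresh $w$.

Take $m=N=1$ and $U=1$. At level $u$ we want independent variables $V\sim\mathcal N(1,u)$ and $w\sim\mathcal N(0,1)$. With a single Brownian motion $B$, set

$$dV=w\,dB,\qquad dw=-\frac Vu\,dB-\frac{1+u}{2u^2}\,w\,du .$$

These equations are linear, so running them requires no knowledge of the scale of the data.

To see why both use the same $B$, note that the drift of $Vw^2$ is

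$$\frac{V^3}{u^2}-\frac{1+u}{u^2}Vw^2-\frac2uVw^2 .$$

Under the desired law, the first two terms have total mean $2/u$, which would make $V$ and $w$ dependent. The last term comes from the shared Brownian motion and cancels them. We show next that every moment evolves correctly, in every dimension.

## 5 Solution to General Cases

### 5.1 Shaping the Noise

Let $B$ be a standard Brownian motion in $\mathbb R^m$, written as a column. For $0<s\le u$, define the $(m+1)\times(m+1)$ matrix $R_{s,u}$ by the Itô equation

$$dR_{s,u}=\begin{pmatrix}0&dB_u\\[2pt]-\dfrac1u\,dB_u^\top&-\dfrac{1+mu}{2u^2}\,du\end{pmatrix}R_{s,u},\qquad R_{s,s}=I. \tag{2}$$

This linear equation has a unique strong solution. For $s\le t\le u$ we have $R_{s,u}=R_{t,u}R_{s,t}$, and the two factors are independent.

**Theorem 2.** *Let $0<s<t$, and let $U\in\mathbb R^{m\times N}$ be any matrix. If $(V,w)\sim P_{s,U}\otimes\gamma_U$ is independent of $R_{s,t}$, then*

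$$R_{s,t}\begin{pmatrix}V\\ w\end{pmatrix}\sim P_{t,U}\otimes\gamma_U .$$

*Equivalently, for $G,g$ as in (1) and independent of $R_{s,t}$,*

$$R_{s,t}\begin{pmatrix}I_m+\sqrt s\,G\\ g\end{pmatrix}\overset{d}{=}\begin{pmatrix}I_m+\sqrt t\,G\\ g\end{pmatrix}. \tag{3}$$

*Proof.* See Appendix C.

*Remark.* The noise sample is not used up. The output contains a new one, independent of the new body.

### 5.2 Public Mean

**Algorithm 1: Generation with a Public Mean**

1. Draw $(V_1,w_1)\sim P_{s_1,U}\otimes\gamma_U$, and independently draw $B$.
2. For $i=1,\dots,M-1$, set $\binom{V_{i+1}}{w_{i+1}}=R_{s_i,s_{i+1}}\binom{V_i}{w_i}$.
3. Output the copies $Y_i=(V_i,\sqrt{s_i}\,w_i)$.

For on-demand generation, the owner fixes a floor $s_0>0$ and draws $(V_0,w_0)\sim P_{s_0,U}\otimes\gamma_U$ and the path $B$ once. A request at level $t\ge s_0$ is answered from $R_{s_0,t}\binom{V_0}{w_0}$, with the last row multiplied by $\sqrt t$. The answers do not depend on the order of the requests.

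**Theorem 3.** *With a public mean, Algorithm 1 is a scheme of gain zero. In its on-demand version every copy has law (1), and for each $s\ge s_0$ the whole family of copies at levels $t\ge s$ can be simulated from the copy at level $s$ alone.*

*Proof.* Theorem 2 gives the marginal laws. The copy at level $s$ determines its pair $(V,w)$, and the later pairs are $R_{s,t}\binom Vw$. The family $(R_{s,t})_{t\ge s}$ is independent of $(V,w)$, and its law does not involve the table. The simulator draws this family afresh. $\square$

*Remark.* The bodies form a martingale, so their covariance still has the corner-wave pattern. They are not jointly Gaussian with the mean rows: the conditional covariance of a later body, given an earlier copy, is a nonconstant quadratic function of that copy.

### 5.3 Secret Mean

When $\theta$ is unknown, the mean row no longer supplies a noise sample, and it needs additional noise itself. One fresh sample per level serves both purposes.

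**Algorithm 2: Generation with a Secret Mean**

1. Draw the first copy $(V_1,y_1)$ by (1), and independently draw $B$.
2. For $i=1,\dots,M-1$, draw a fresh $w\sim\gamma_U$ and set
$$\binom{V_{i+1}}{w'}=R_{s_i,s_{i+1}}\binom{V_i}{w},\qquad y_{i+1}=y_i+\sqrt{s_{i+1}-s_i}\;w'.$$
3. Output the copies $Y_i=(V_i,y_i)$.

**Theorem 4.** *With a secret mean, Algorithm 2 is a scheme of gain $M-1$, and every scheme has gain at least $M-1$.*

*Proof.* See Appendix D.

*Remark.* Taking $M=2$ shows that, with a secret mean, a noisier copy is never an exact post-processing of a less noisy one, however far apart the levels are. The owner can choose which statistic to put at risk. Under corner-wave noise, a coalition learns no more than from its best copy and $K_X$. Under Algorithm 1, it learns no more than from its best copy and $\mu$.

### 5.4 Uncentered Calibration

Here a copy is a body alone. This setting tests whether the extra row in Theorem 2 is necessary.

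**Theorem 5.** *In the uncentered setting with $M\ge2$, the optimal gain is $0$ if $N=1$, and $1$ if $N\ge2$.*

*Proof.* See Appendix E.

*Remark.* In particular, for $m\ge2$ and $0<s<t$, no random matrix $R$ independent of $G$ satisfies $R(I_m+\sqrt s\,G)\overset d=I_m+\sqrt t\,G$. By (3), appending one Gaussian row removes the obstruction.

## 6 Conclusion and Future Work

When noise is calibrated to the confidential table, corner-wave copies disclose its covariance to colluding miners. We determined the least possible gain in three settings. With a public mean, the gain can be eliminated without changing the law of any copy.

Two limitations suggest further work. First, our lower bounds concern exact simulation, and we have not determined what a small total variation error would allow. Second, we give no finite exact sampler for (2). An Euler step costs $O(nN)$ operations. Discretizing Algorithm 1 keeps collusion useless, since each step remains independent of the data, but it only approximates the marginal laws. We have not bounded that error.

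## Appendix A: Proof of Lemma 1

After a linear change of coordinates, $P=\mathcal N(\xi,I_a)$. For $\lambda\ge2$,

$$\frac{dP}{dP^\lambda}(x)=\lambda^a\exp\Big(\tfrac12|x/\lambda-\xi|^2-\tfrac12|x-\xi|^2\Big)\le c\lambda^a,\qquad c=e^{3|\xi|^2/2}.$$

Here we used $|x/\lambda-\xi|^2\le|x|^2/2+2|\xi|^2$ and $|x-\xi|^2\ge|x|^2/2-|\xi|^2$.

Inequalities between measures are preserved by kernels and by weak limits, so $Q\le c\lambda^aQ^\lambda$. Both laws have continuous positive densities, whose ratio at the origin is $\lambda^b$. Thus $\lambda^b\le c\lambda^a$ for all $\lambda\ge2$, and $b\le a$. $\square$

## Appendix B: Proof of Theorem 1

Each of the at most $M-1$ corner-wave increments can be generated from $n$ noise samples. The gain is therefore at most $n(M-1)$.

Suppose it is at most $r$. Fix an admissible $X$ with mean zero, and consider the tables $\lambda X$. The simulator for the full coalition turns a nonsingular Gaussian vector of dimension $(n+r)N$ into $(Y_1,\dots,Y_M)$, which is a nonsingular Gaussian vector of dimension $nMN$. Both laws scale with $\lambda$. Lemma 1 gives $r\ge n(M-1)$.

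Now take a Kronecker scheme of finite gain, and let $i<j$. Noise samples have the same law under $X$ and $-X$. The simulator for $\{i,j\}$ thus gives the same conditional law of $Y_j$ given $Y_i$ under both tables. Under the table $\pm X$, the conditional mean is

$$\pm\Big(1-\frac{\Sigma_{ij}}{\Sigma_{ii}}\Big)X+\frac{\Sigma_{ij}}{\Sigma_{ii}}\,Y_i .$$

Since $Y_i$ has a positive density under both tables, these two expressions agree almost everywhere. Hence $\Sigma_{ij}=\Sigma_{ii}$, which is the corner-wave pattern. $\square$

## Appendix C: Proof of Theorem 2

Multiplying (3) on the right by $U$ gives the general statement. We may therefore take $N=m$ and $U=I_m$. The pair $(V,w)$ evolves by

$$dV=dB\,w,\qquad dw=-\frac1u\,dB^\top V-\frac{1+mu}{2u^2}\,w\,du .$$

**The generator.** The vector field driven by the $a$-th coordinate of $B$ is

$$D_a=\sum_{j=1}^m\Big(w_j\frac{\partial}{\partial V_{aj}}-\frac{V_{aj}}u\frac{\partial}{\partial w_j}\Big).$$

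It has zero divergence. The first-order part of $\sum_aD_a^2$ is $-u^{-1}V\cdot\nabla_V-mu^{-1}w\cdot\nabla_w$. Removing this part and adding the drift, we obtain the Itô generator

$$\mathcal L_u=\frac12\sum_aD_a^2+\frac1{2u}\,V\cdot\nabla_V-\frac1{2u^2}\,w\cdot\nabla_w .$$

**The forward equation.** Up to a factor depending only on $m$, the desired density is

$$\rho_u=u^{-m^2/2}\exp\Big(-\frac{|V-I|^2}{2u}-\frac{|w|^2}2\Big).$$

We have

$$D_a\log\rho_u=-\frac1u\sum_jw_j(V_{aj}-\delta_{aj})+\frac1u\sum_jV_{aj}w_j=\frac{w_a}u,\qquad D_aw_a=-\frac{V_{aa}}u .$$

Hence $D_a^2\rho_u=u^{-2}(w_a^2-V_{aa})\rho_u$. Since $D_a$ has zero divergence, $D_a^2$ is formally self-adjoint. It follows that

$$\begin{aligned}
\frac{\mathcal L_u^*\rho_u}{\rho_u}
&=\frac{|w|^2-\operatorname{tr}V}{2u^2}+\frac1{2u}\Big(\frac{\langle V,V-I\rangle}u-m^2\Big)+\frac{m-|w|^2}{2u^2}\\
&=\frac{|V-I|^2}{2u^2}-\frac{m^2}{2u}=\frac{\partial_u\rho_u}{\rho_u}.
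\end{aligned} \tag{4}$$

**Identification of the law.** The stochastic equation is linear with bounded coefficients on $[s,t]$, and its initial value is Gaussian. All moments of its solution are therefore bounded on $[s,t]$. Itô's formula gives $\frac d{du}\mathbb Ef=\mathbb E\mathcal L_uf$ for every polynomial $f$. By (4) and integration by parts, the same identity holds for expectations under $\rho_u$.

The operator $\mathcal L_u$ preserves the polynomials of degree at most $k$. So the moments up to order $k$ of the two laws solve the same finite linear system of differential equations, and they agree at $u=s$. They therefore agree at $u=t$. A Gaussian law is determined by its moments, which proves (3). $\square$

## Appendix D: Proof of Theorem 4

**Upper bound.** Suppose $(V_i,y_i)$ has law (1) at level $s_i$. Then $y_i$ is independent of $(V_i,w,R_{s_i,s_{i+1}})$. By Theorem 2, the variables $V_{i+1}$, $w'$ and $y_i$ are independent, with $V_{i+1}\sim P_{s_{i+1},U}$ and $w'\sim\gamma_U$. So the next copy has law (1) at level $s_{i+1}$.

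To simulate a coalition, run the loop from its first index. This uses at most $M-1$ noise samples.

**Lower bound.** Consider any scheme of gain at most $r<\infty$. Fix $U$, and draw $\theta\sim\mathcal N(0,L^2I_N)$. We will let $L\to\infty$. Put

$$z_j=y_j-\theta,\qquad\Delta_j=y_{j+1}-y_j,\qquad T_j=(\Delta_j,\dots,\Delta_{M-1},V_M),$$

with $T_M=V_M$. Let $W$ denote $r$ fresh noise samples. By (1), for each $j$ the four variables $\theta,z_j,V_j,W$ are independent.

The simulator for $\{j,\dots,M\}$ gives a randomized map $F_j$, not depending on the table, such that

$$(z_j,T_j)\overset d=\big(z_j,F_j(\theta+z_j,V_j,W)\big).$$

The total variation distance between $(z_j,\theta+z_j)$ and $(z_j,\theta)$ is at most $\mathbb E|z_j|/L$. Hence the law of $(z_j,T_j)$ is within $o(1)$ in total variation of the law of

$$\big(z_j,F_j(\theta,V_j,W)\big), \tag{5}$$

whose two components are independent.

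Let $\varphi_j(\xi)=\exp(-s_j\,\xi U^\top U\xi^\top/2)$ be the characteristic function of $z_j$. For every bounded measurable $f$, we obtain

$$\mathbb E\big[e^{\mathrm i\langle\xi,z_j\rangle}f(T_j)\big]=\varphi_j(\xi)\,\mathbb Ef(T_j)+o(1). \tag{6}$$

Now $z_{j+1}=z_j+\Delta_j$. Evaluate $\mathbb E[e^{\mathrm i\langle\xi,z_{j+1}\rangle}f(T_{j+1})]$ by (6), once at index $j$ and once at index $j+1$. Comparing the results gives

$$\mathbb E\big[e^{\mathrm i\langle\xi,\Delta_j\rangle}f(T_{j+1})\big]=\frac{\varphi_{j+1}(\xi)}{\varphi_j(\xi)}\,\mathbb Ef(T_{j+1})+o(1).$$

By induction and Lévy's continuity theorem, $T_1$ converges weakly to a law $Q_U$ with independent components

$$\Delta_j\sim\mathcal N\big(0,(s_{j+1}-s_j)U^\top U\big)\quad(1\le j<M),\qquad V_M\sim P_{s_M,U}.$$

This is a nonsingular Gaussian law of dimension $(m+M-1)N$.

By (5), $F_1(\theta,V_1,W)$ has the same weak limit. It is the output of a kernel $\kappa_L$, not depending on $U$, applied to $(V_1,W)$. That input is a nonsingular Gaussian vector of dimension $(m+r)N$. Replacing $U$ by $\lambda U$ scales both its law and $Q_U$ by $\lambda$. Lemma 1 gives $r\ge M-1$. $\square$

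## Appendix E: Proof of Theorem 5

Run Algorithm 1 and release only the bodies. Each hidden row $w_i$ is a noise sample independent of $V_i$, so a simulator can replace it by a fresh one. This gives gain at most $1$ for every $N$.

It remains to decide, for $0<s<t$, whether there is a kernel $\kappa$ with

$$P_{s,U}\,\kappa=P_{t,U}\quad\text{for all }U\text{ of rank }N. \tag{7}$$

Gain zero requires such kernels. Conversely, chaining them gives a scheme of gain zero.

### E.1 One Attribute

Regard $P_s:x\mapsto\mathcal N(x,s|x|^2I_m)$ as a kernel on $\mathbb R^m\setminus\{0\}$. Let

$$\tau=\inf\{u\ge0:\ u+s|x+B_u|^2=t|x|^2\}.$$

By continuity, $\tau\le t|x|^2$. Let $\kappa$ send $x$ to $x'=x+B_\tau$. Almost surely $x'\ne0$, since $x'=0$ would force $x+B_{t|x|^2}=0$.

The time remaining from $\tau$ to $t|x|^2$ is $s|x'|^2$. The strong Markov property therefore gives $\kappa P_s=P_t$, where $\kappa$ is applied first.

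Both $\kappa$ and $P_s$ are equivariant under dilations and orthogonal maps. Any such kernel draws a pair $(\ell,\alpha)$ from a fixed law, multiplies the length of its input by $\ell$, and moves the direction to a uniformly random direction at angle $\alpha$.

These angular moves commute with one another. For $m\ge2$, each acts as a scalar on every space of spherical harmonics, by the Funk–Hecke formula. For $m=1$, they are the maps $\pm1$. Hence $P_s\kappa=\kappa P_s=P_t$, which is (7).

### E.2 A Lemma on One Column

For matrices $A,\eta$ of equal size with $m$ rows, including column vectors, define

$$e_s(A,\eta)=\exp\Big(\operatorname{tr}(A\eta^\top)-\frac s2|A\eta^\top|^2\Big).$$

This depends only on $A\eta^\top$, and it is at most $e^{m/(2s)}$. For a vector $a\ne0$ and $p>0$, rotation and scaling give

$$\int_{\mathbb R^m}e_s(a,h)\,|h|^{p-m}\,dh=|a|^{-p}\,\Phi_s(p), \tag{8}$$

where $0<\Phi_s(p)<\infty$ does not depend on $a$.

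**Lemma 2.** *Let $0<s<t$, and let $a_0\in\mathbb R^m$ be a unit vector. Suppose a random vector $a$ satisfies $\mathbb E\,e_s(a,h)=e_t(a_0,h)$ for all $h\in\mathbb R^m$. Then the law of $|a|$ depends only on $m,s,t$. Moreover, $|a|\ge1$ almost surely, and $J_k:=\mathbb E|a|^k$ is infinite for some positive integer $k$.*

*Proof.* Letting $|h|\to\infty$ shows that $\mathbb P(a=0)=0$. By (8), $\mathbb E|a|^{-p}=\Phi_t(p)/\Phi_s(p)$ for all $p>0$. Uniqueness of Laplace transforms now determines the law of $\log|a|$. It therefore suffices to check the remaining claims for one solution.

Let $a_u=a_0+B_u$ and $\tau=\inf\{u:s|a_u|^2=t+u\}$. The law of the iterated logarithm gives $\tau<\infty$ almost surely. The martingale $\exp(\langle h,a_u\rangle-(t+u)|h|^2/2)$ is bounded by $e^{1/(2s)}$ until time $\tau$. By optional stopping, $a=a_\tau$ is a solution. It satisfies $|a|^2=(t+\tau)/s>1$.

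Put $u_j=(2^j-1)t$, and suppose $|a_{u_j}|^2\le2^j$, as holds for $j=0$. Consider the event that $s|a_u|^2<t+u$ throughout $[u_j,u_{j+1}]$ and $|a_{u_{j+1}}|^2\le2^{j+1}$. By Brownian scaling and compactness, its conditional probability is at least some $c>0$, uniformly in $j$ and in the starting point. Hence $\mathbb P(|a|^2\ge2^j)\ge c^j$, and $J_k=\infty$ whenever $2^{k/2}c>1$. $\square$

### E.3 Two or More Attributes

Let $m\ge N\ge2$, and suppose (7) holds.

**Step 1: a mixture identity.** Put $\eta=U(U^\top U)^{-1}$, which ranges over all $m\times N$ matrices of rank $N$. The density of $P_{s,U}$ at $V$ is

$$c_s\det(U^\top U)^{-m/2}\,e_s(V/s,\eta),$$

where $c_s$ does not depend on $U$ or $V$.

Fix a reference matrix $U_0$, with corresponding $\eta_0$. Let $V\sim P_{s,U_0}$, and let $V'$ be the output of $\kappa$ on $V$. Likelihood ratios of $V'$ are conditional expectations of likelihood ratios of $V$. The determinants cancel, so for each $\eta$ of rank $N$,

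$$\frac{e_t(V'/t,\eta)}{e_t(V'/t,\eta_0)}=\mathbb E\Big[\frac{e_s(V/s,\eta)}{e_s(V/s,\eta_0)}\,\Big|\,V'\Big]\quad\text{almost surely}.$$

Using a regular conditional law, choose a value $V'$ of rank $N$ at which this holds for a countable dense set of $\eta$. With $A_0=V'/t$, we obtain a positive measure $\nu$ such that

$$\int e_s(A,\eta)\,\nu(dA)=e_t(A_0,\eta)$$

on that set. Fatou's lemma along $\eta\to0$ shows that $\nu$ is finite. Bounded convergence extends the identity to all $\eta$, and $\eta=0$ shows that $\nu$ is a probability measure.

Choose an $N\times2$ matrix $H$ for which $A_0H$ has orthonormal columns. Since $e_s(AH,\eta)=e_s(A,\eta H^\top)$, we may replace $A,A_0$ by $AH,A_0H$. We now have a random $m\times2$ matrix $A$ with

$$\mathbb E\,e_s(A,\eta)=e_t(A_0,\eta)\quad\text{for all }\eta\in\mathbb R^{m\times2},\qquad A_0^\top A_0=I_2. \tag{9}$$

**Step 2: restricting to one column.** Let $v\in\mathbb R^2$ be a unit vector. Taking $\eta=hv^\top$ in (9) shows that $Av$ satisfies the hypothesis of Lemma 2. Thus $\mathbb E|Av|^k=J_k$, and $|Av|\ge1$ almost surely. Applying this to a countable dense set of $v$, the singular values of $A$ satisfy $\alpha_1\ge\alpha_2\ge1$ almost surely.

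**Step 3: integrating out one column.** Let $v'$ be $v$ rotated by a right angle. Write $Av=b+\beta Av'$ with $b\perp Av'$. For $\eta=hv^\top+h'v'^\top$, we have the orthogonal decomposition

$$A\eta^\top=bh^\top+Av'(h'+\beta h)^\top .$$

Therefore $e_s(A,\eta)=e_s(b,h)\,e_s(Av',h'+\beta h)$.

Integrate (9) over $h'$, using (8) with $p=m$. With $c_0=\Phi_s(m)/\Phi_t(m)$, we get

$$\mathbb E\big[c_0|Av'|^{-m}\,e_s(b,h)\big]=e_t(A_0v,h).$$

Setting $h=0$ shows that $c_0|Av'|^{-m}$ is a probability density. Under the reweighted law, $b$ satisfies the hypothesis of Lemma 2. Since $|b|\le\alpha_1$, $|Av'|\ge1$ and $m\ge2$,

$$J_k=c_0\,\mathbb E\big[|Av'|^{-m}|b|^k\big]\le c_0\,\mathbb E\big[|Av'|^{-2}\alpha_1^k\big]. \tag{10}$$

**Step 4: averaging over directions.** The average of $|Av'|^{-2}$ over the unit circle is

$$\frac1{2\pi}\int_0^{2\pi}\frac{d\phi}{\alpha_1^2\cos^2\phi+\alpha_2^2\sin^2\phi}=\frac1{\alpha_1\alpha_2}\le\frac1{\alpha_1}.$$

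Also, $\alpha_1$ is at most the sum of the lengths of the two columns of $A$. Averaging (10) over $v$ and using Step 2, we obtain

$$J_k\le c_0\,\mathbb E\,\alpha_1^{k-1}\le c_0\,2^kJ_{k-1}\qquad(k\ge1).$$

As $J_0=1$, every $J_k$ is finite. This contradicts Lemma 2. Hence (7) is impossible for $N\ge2$, and the optimal gain is $1$. $\square$
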